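\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem,url}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathbb{I}}

\title{On the sampling designs that permit \\ assessment of algorithmic Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classifier trained on a probability sample is applied to a finite population, and its accuracy has to be reported from the same sample. We determine the sampling designs under which this can be done for every Machine Learning (ML) algorithm and every population. The answer depends on one number $\delta$, which compares the sample with the training set enlarged by a random unit. For any design of the sample and the training set, $\delta$ is exactly the minimax bias of estimators that stay within the range of the target. If the whole sample is used for training, the minimax mean squared error over all estimators lies between $\delta^2$ and $2\sqrt{\delta}$, and neither exponent can be improved. Estimators that are exactly design-unbiased as well as consistent then exist if and only if $\delta\to 0$ and the census has positive probability. They are constructed by retraining the algorithm on nested subsamples. Poisson sampling qualifies when it estimates the population size consistently. Fixed-size designs fail unless they approach a census, and a random sample size is not enough.
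\end{abstract}

\section{Introduction}

Breiman (2001) argues that an algorithm should be judged by how well it predicts. When ML is used to classify the households, businesses or fields of a country, what has to be judged is the particular classifier that was trained and put to use, on the particular units to which it was applied. Its accuracy is a population quantity that depends on the sample, so that the classical theory of estimating a fixed total does not cover it.

Design-based work on ML has handled the dependence between sample and model by splitting the sample. Sanguiao-Sande and Zhang (2021) train on a subsample, correct by the errors on the remaining sample units, and average over the splits. Zhang et al.\ (2025) estimate the bias and mean squared error (MSE) of subsample-averaged prediction estimators. Dagdoug and Haziza (2026) and An et al.\ (2026) study cross-fitted estimation of fixed population parameters.

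Zhang et al.\ (2026) ask how training data should be sampled if out-of-sample errors are to be inferred from the sample. They introduce \emph{representative training}, under which they obtain an unbiased predictor of the accuracy of a randomised classifier averaged over training subsamples. Their argument does not extend to the classifier obtained by thresholding that average, nor to an algorithm simply trained on the whole sample. It is left open whether this reflects the method or the problem. Neither does unbiasedness tell whether the reported accuracy is close to the realised one.

The literature on independent and identically distributed (IID) data suggests that the algorithm must be restricted. Leave-one-out estimation is justified by stability (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002), as is the method of Jia et al.\ (2024), which uses nested training sets. Garg et al.\ (2021) use unlabelled data to bound the error under a condition on the learner. Progressive validation (Blum et al., 1999) needs no such condition, but it assesses a randomly chosen intermediate model. See Bates et al.\ (2024), Luo and Barber (2024) and Nachum et al.\ (2026) for limitations of cross-validation and black-box tests. Closest to our question, Gastpar et al.\ (2024) show that, at a fixed IID sample size, some unstable algorithms admit no accurate estimator of their error.

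A survey statistician, however, knows the features of all the units and chooses the design. We therefore leave the algorithm unrestricted and look for the conditions on the design. A hint comes from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), by which revealing a random number of uniformly chosen coordinates of a random vector leaves the others nearly uncorrelated. This points to simple random sampling (SRS) of random size as a favourable case. For complex designs the sample size turns out to be the wrong thing to look at: two designs can have the same inclusion probabilities and the same distribution of the sample size, although one permits assessment of every algorithm and the other does not.

We answer three questions, for all sampling designs and allowing all estimators: (i) how small the bias of assessment can be made, given any way of choosing the training set, (ii) when the realised accuracy of every algorithm trained on the whole sample can be estimated consistently, and (iii) when this can be combined with exact design-unbiasedness. In particular, with whole-sample training, the designs that permit vanishing bias within the range of the target are the same as those that permit vanishing MSE.

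Section \ref{sec:bias} deals with (i), and Section \ref{sec:whole} with (ii) and (iii). Section \ref{sec:designs} works out the criterion for common designs, and Section \ref{sec:final} concludes. The earlier techniques we rely on are credited where they are used.

\section{Design-unbiased assessment} \label{sec:bias}

Each unit of the population $U=\{1,\dots,N\}$ has a known feature vector $x_i$ and a real outcome $z_i$, which is observed only if the unit is sampled. Its class label is $y_i=1$ if $z_i>0$ and $y_i=-1$ otherwise, as when $z_i$ is income minus the poverty line. All these values are constants, and we write $z=(z_1,\dots,z_N)$.

We use the $pq$-design of Zhang et al.\ (2026), with sample $s\sim p(s)$ and training set $s_1\sim q(s_1\mid s)$, where $s_1\subseteq s$. Let $f$ be the marginal distribution of $s_1$. Both $p$ and $q$ are arbitrary, and $s_1=s$ is allowed. A sample is \emph{possible} if $p(s)>0$.

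An \emph{algorithm} is any rule which, given a training set $t$, its outcomes and the features of $U$, returns a value $a_i(t)\in[-1,1]$ for each $i\in U$. A deterministic classifier has $a_i(t)=\pm1$. A classifier that assigns label 1 with probability $\mu_i$ has $a_i(t)=2\mu_i-1$. Any random seed used in training is held fixed. The target of inference is the \emph{score} $\theta=\theta(s_1)$, where
\[
\theta(t)=\frac1N\sum_{i\in U}a_i(t)\,y_i .
\]
The number of correctly classified out-of-sample units is
\[
\frac12\Big\{N-|s|+N\theta-\sum_{i\in s}a_i(s_1)y_i\Big\},
\]
in which only $\theta$ is unknown. For a randomised classifier this is the expected number given $(s,s_1)$.

An \emph{assessor} $T$ is any estimator of $\theta$ computed from $(s,s_1)$ and the sample outcomes. It may use the features, the design, the algorithm and its own random numbers. It is \emph{unbiased} if $E(T-\theta)=0$ for every $z$, and \emph{in range} if $|T|\le1$. Expectations refer to the design and these random numbers, unless otherwise stated.

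\subsection{Sensitivity of a design}

Let $J$ be a unit drawn uniformly from $U$, independently of $(s,s_1)$. We write $t\cup j$ for $t\cup\{j\}$. A family $\A$ of subsets of $U$ is \emph{increasing} if it contains all the supersets of its members.

\paragraph{Definition} The \emph{sensitivity} of a $pq$-design is
\begin{equation} \label{delta}
\delta=\max_{\A \text{ increasing}}\big\{\Pr(s_1\cup J\in\A)-\Pr(s\in\A)\big\}.
\end{equation}
If $s_1=s$, this is $\max_{\A}\Pr(s\notin\A,\ s\cup J\in\A)$ and depends only on $p$.

\bigskip
One may think of $\A$ as the sets of units whose outcomes reveal a certain fact about the population. The sensitivity measures how much more likely a training set and one test unit are to reveal it than the sample is.

There is a dual description. Call a set \emph{coverable} if some possible sample contains it, and let
\[
\delta_0=\Pr(s_1\cup J\text{ is not coverable}).
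\]
An \emph{extension rule} $K$ assigns to each coverable set $u$ a distribution $K(\cdot\mid u)$ on the possible samples that contain $u$. Put $K(\cdot\mid u)=0$ for the other sets. Define a weight $W_K(s)$ for each possible $s$ and, if it is positive, a distribution $q_K(t,j\mid s)$ on the pairs with $t\cup j\subseteq s$, by
\begin{equation} \label{balance}
p(s)\,W_K(s)\,q_K(t,j\mid s)=\frac{f(t)}{N}\,K(s\mid t\cup j).
\end{equation}
Then $E(W_K)=1-\delta_0$. A pair drawn from the sample by $q_K$ and weighted by $W_K$ stands in for a training set and an independent uniform test unit, as far as these are coverable.

The \emph{canonical weight} $W$ is the $W_K$ with the smallest $E(W_K^2)$. It exists and is unique, since the weights form a compact convex set. We denote by $K^*$ a rule that attains it and by $q^*$ the corresponding distribution, and put $w(s)=\min\{1,W(s)\}$.

\begin{lemma} \label{lem:dual}
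For any extension rule $K$, we have
\begin{equation} \label{sandwich}
\delta_0\le\delta\le E(1-W_K)_+\le\delta_0+\tfrac12\sqrt{V(W_K)} .
\end{equation}
The canonical weight is increasing in $s$ and satisfies $\delta=E(1-W)_+$. For each $c$, there is an increasing family $\A_c$, whose possible samples are those with $W(s)>c$, such that
\begin{equation} \label{level}
\Pr(s_1\cup J\in\A_c)=\delta_0+E\{W\,\I(W>c)\}.
\end{equation}
\end{lemma}

All proofs are in Appendix \ref{app:proof}. Lemma \ref{lem:dual} is a form of the coupling theorem of Strassen (1965), and the canonical weight comes from a balanced flow of the kind studied by Megiddo (1974).

\begin{example}
Let $U$ consist of two clusters of two units, each selected independently with probability $\frac12$, and let $s_1=s$. Extend $s\cup J$ by completing the cluster of $J$. Then $W_K$ is the number of sampled clusters, and $E(1-W_K)_+=\frac14$. The family of non-empty sets attains this value in \eqref{delta}, so $\delta=\frac14$.
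\end{example}

\subsection{The least possible bias}

Every increasing family gives rise to populations that no assessor can handle. Write $\rho(t)=\Pr(t\cup J\in\A)$ for a fixed set $t$.

\begin{lemma} \label{lem:hard}
There is a deterministic classifier with the following properties, for any $pq$-design, any increasing family $\A$ and any assessor $T$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=0pt]
\item If $T$ is in range, or if $\Pr(s\in\A)=0$, then
\[
\sup_z|E(T-\theta)|\ge\Pr(s_1\cup J\in\A)-\Pr(s\in\A).
\]
\item We have $\sup_z E(T-\theta)^2\ge E\{\rho(s_1)^2\,\I(s\notin\A)\}$.
\item If $T$ is unbiased, then $\sup_z E\{|T-\theta|\,\I(s\in\A)\}\ge E\{\rho(s_1)\,\I(s\notin\A)\}$.
\end{enumerate}
\end{lemma}

The proof adapts the secret sharing scheme of Ito et al.\ (1989). The sample reveals the predictions, but whether they are right or wrong stays hidden unless $s\in\A$. Together with Lemma \ref{lem:dual}, this settles question (i).

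\begin{theorem} \label{thm:bias}
Under any $pq$-design, every algorithm has an unbiased assessor if and only if $\delta_0=0$. Moreover,
\[
\sup_{\text{algorithm}}\ \inf_{T\text{ in range}}\ \sup_z\,|E(T-\theta)|=\delta .
\]
\end{theorem}

The first statement is in the spirit of the degree condition of Halmos (1946). By the second, unbiased assessment in range is possible for all algorithms exactly when $W\equiv1$. That is, one must be able to draw from the sample a replica of the training set together with an independent uniform test unit. Thus, a form of representative training is necessary, whatever the method of estimation.

In general, unbiasedness says little about the realised error.

\begin{example} \label{ex:loo}
Let $s$ be an SRS of size $n$, and $s_1$ an SRS of size $n-1$ from $s$. Completing $s_1\cup J$ at random to size $n$ gives $W\equiv1$, so $\delta=0$. Now let $\A$ contain all the sets larger than $n$, and each set of size $n$ independently with probability $\frac12$. The average of $\Pr(s_1\cup J\in\A,\,s\notin\A)$ over this choice is $\frac14(1-n/N)$. By Lemma \ref{lem:hard}(b), no assessor has worst-case MSE below $\frac1{16}(1-n/N)^2$.
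\end{example}

\section{Training on the whole sample} \label{sec:whole}

From now on $s_1=s$, so that $f=p$, and we exclude the census design $p(U)=1$. This covers every classifier computed from the sample, including ones that are tuned by cross-validation, averaged over subsamples or thresholded. A maximal possible sample cannot be enlarged, so $\delta_0=0$ if and only if $p(U)>0$. Also $\delta>0$, as one sees by taking for $\A$ the strict supersets of a possible $s\ne U$. Let
\[
M(p)=\sup_{\text{algorithm}}\ \inf_T\ \sup_z\,E(T-\theta)^2 .
\]

\subsection{Consistent assessment}

A training set drawn by $q^*$ is now distributed almost as the sample itself. One can therefore draw again from it, and continue. Consider the following assessor.

\begin{enumerate}[leftmargin=7mm]
\item Put $t_0=s$. Given $t_{k-1}$, stop with probability $1-w(t_{k-1})$; otherwise draw $(t_k,j_k)$ from $q^*(\cdot\mid t_{k-1})$. We call this the \emph{walk}. Let $G$ be the number of pairs drawn.
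\item Start from the vector $\hat y^{(G)}=0$ in $\mathbb{R}^N$, and let $\eta=\sqrt\delta/2$. For $k=G,\dots,1$, train the algorithm on $t_k$ and compute
\begin{equation} \label{update}
g_k=a_{j_k}(t_k)\big(y_{j_k}-\hat y^{(k)}_{j_k}\big),\qquad
\hat y^{(k-1)}_i=\big[\hat y^{(k)}_i+\eta\,g_k\,a_i(t_k)\big],\quad i\in U,
\end{equation}
where $[\cdot]$ is truncation to the interval $[-1,1]$.
\item Report $\hat\theta=N^{-1}\sum_{i\in U}a_i(s)\,\hat y^{(0)}_i$.
\end{enumerate}

The walk stays inside $s$, and the classifier in use is not altered. The update \eqref{update} is the rule of Widrow and Hoff (1960), with the trained classifiers as regressors; see Cesa-Bianchi et al.\ (1996) for its analysis by squared distance, and H\'ebert-Johnson et al.\ (2018) for similar corrections along given directions.

\begin{theorem} \label{thm:mse}
For every design, algorithm and population, $E(\hat\theta-\theta)^2\le2\sqrt\delta$. For every design,
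\[
\delta^2\le M(p)\le2\sqrt\delta .
\]
The lower bound is an equality for all fixed-size designs. There are designs with arbitrarily small $\delta$ for which $M(p)\ge\sqrt\delta/400$.
\end{theorem}

The imputed vector $\hat y^{(0)}$ need not be close to $y$. It only has to be right in the direction $a(s)$. If it were often wrong in that direction, one more update would bring it appreciably closer to $y$. But one more update leads back to the same sampling distribution, except with probability $\delta$, so the expected gain cannot exceed $\delta$. This argument is not available in Example \ref{ex:loo}, where the training set and the sample have different distributions.

By Markov's inequality, $\hat\theta\pm(2\sqrt\delta/\alpha)^{1/2}$ has design coverage at least $1-\alpha$. Averaging $\hat\theta$ over independent walks can only reduce its MSE.

Our upper bounds use only that $a_i(t)$ and $y_i$ lie in the unit ball of a Euclidean space, if products are read as inner products and truncation as projection. They therefore apply as well to accuracy with any number of classes, using indicator vectors. After rescaling, they apply to the squared prediction error of a bounded variable, and to its total over a domain selected from the sample by any given rule.

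\subsection{Debiasing}

Suppose $p(U)>0$, and let $L=\lceil\delta^{-1/2}\rceil$. The residuals $g_k$ nearly estimate the bias of $\hat\theta$. What is lost when the walk stops early can be restored by one weighted term.

Given $s$, draw a new pair $(t',j')$ from $q^*(\cdot\mid s)$. Compute its residual $g'$ as in \eqref{update}, using the imputed vector from a new walk started at $t'$. Next, run the following \emph{forward process} from $(t',j')$. From a pair $(t,j)$, draw $s'$ from $K^*(\cdot\mid t\cup j)$ and accept it with probability $\min\{1,1/W(s')\}$; if accepted, continue from $s'$ paired with a new uniform unit. Let $G'$ be the number of acceptances before the first rejection. This process uses no outcomes, and at most $L$ steps of it are needed. Put
\begin{equation} \label{debiased}
\tilde\theta=\hat\theta+\frac1L\sum_{k=1}^{\min(G,L)}g_k+W(s)\Big(1-\frac{G'}{L}\Big)_+g',
\end{equation}
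where the last term is 0 if $W(s)=0$.

\begin{theorem} \label{thm:unbiased}
Let $p(U)>0$. For every algorithm, $\tilde\theta$ is unbiased. For every population,
\begin{equation} \label{upper}
|\tilde\theta-\theta|\le\varepsilon+2(W-1)_+,\qquad\text{where}\quad 0\le\varepsilon\le6,\quad E(\varepsilon^2)\le81\sqrt\delta .
\end{equation}
Conversely, any unbiased assessor $T$ of the classifier in Lemma \ref{lem:hard} satisfies $\sup_zE|T-\theta|\ge\delta$ and
\begin{equation} \label{lower}
\sup_zE|T-\theta|^r\ge u^r\Pr(W>1+u)\qquad\text{for all } r\ge1,\ u>0 .
\end{equation}
\end{theorem}

In particular, $\tilde\theta$ has mean absolute error at most $11\delta^{1/4}$, and root MSE at most $9\delta^{1/4}+2\sqrt{V(W)}$. It can fall outside $[-1,1]$, which is unavoidable by Theorem \ref{thm:bias}. By \eqref{lower}, large canonical weights affect every unbiased assessor, whether or not it uses them.

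We can now answer questions (ii) and (iii). Say that a sequence of designs \emph{permits} a property if every sequence of algorithms has assessors with that property, all limits being uniform over the populations.

\begin{coro} \label{cor:main}
For any sequence of designs, the following are equivalent:
\begin{itemize}[leftmargin=6mm,itemsep=0pt]
\item $\delta\to0$;
\item the designs permit assessment in range with vanishing bias;
\item the designs permit assessment with vanishing MSE.
\end{itemize}
They permit unbiased assessment with vanishing mean absolute error if and only if $p(U)>0$ for each design and $\delta\to0$. Given $r_0>1$, they permit unbiased assessment with $E|T-\theta|^r\to0$ for all $1\le r<r_0$ if and only if $p(U)>0$ for each design and $E|W-1|^r\to0$ for all $1\le r<r_0$.
\end{coro}

\subsection{Safeguarding a given assessor}

For a well-behaved algorithm, a leave-one-out or out-of-bag assessor $T$ may be far more precise than the worst-case bound above. One need not choose between the two. Suppose $T$ is in range, with its random numbers held fixed. We combine it with $\hat\theta$ by exponential weighting (Kivinen and Warmuth, 1999).

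Start with weight $v_0=\frac12\exp(-\delta^{-1/2})$ on $\hat\theta$ and $1-v_0$ on $T$. For $k=G,\dots,1$, evaluate the two assessors on $t_k$, using $\hat y^{(k)}$ for the former. Multiply the weight of an assessor with value $b$ by $\exp\{-(b-a_{j_k}(t_k)y_{j_k})^2/8\}$, and rescale the weights to sum to 1. Let $\check\theta$ be the average of the two assessors on $s$ with the final weights.

\begin{proposition} \label{prop:safe}
For every design, algorithm and population,
\[
E(\check\theta-\theta)^2\le\min\big\{E(T-\theta)^2+8\delta\exp(-\delta^{-1/2}),\ 16\sqrt\delta\,\big\}.
\]
\end{proposition}

Thus, the guarantee for all algorithms costs an exponentially small addition to the MSE in the cases where $T$ works.

\section{Application to common designs} \label{sec:designs}

\subsection{Weights and sensitivity}

In general $W$ solves a large quadratic programme. It is explicit under the negative lattice condition
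\begin{equation} \label{NLC}
p(s)\,p(t)\ge p(s\cup t)\,p(s\cap t)\qquad\text{for all } s,t\subseteq U .
\end{equation}
This holds for Poisson sampling, for all fixed-size designs, and for the strongly Rayleigh distributions of Borcea et al.\ (2009). For $i\in s$, let $\pi_i(s)=p(s)/\{p(s)+p(s\setminus i)\}$ be the inclusion probability of $i$ given the rest of the sample.

\begin{proposition} \label{prop:NLC}
Under \eqref{NLC}, the canonical weight is
\[
W(s)=\frac1N\sum_{i\in s}\frac1{\pi_i(s)} .
\]
To draw from $q^*$, select $j\in s$ with probability proportional to $1/\pi_j(s)$; put $t=s$ with probability $\pi_j(s)$, and $t=s\setminus j$ otherwise.
\end{proposition}

\begin{coro} \label{cor:poisson}
For any design of fixed size $n$, we have $\delta=1-n/N$. For Poisson sampling with inclusion probabilities $\pi_i>0$, we have $p(U)>0$ and $W=\hat N/N$, where $\hat N=\sum_{i\in s}1/\pi_i$, so that $\delta=\frac12E|\hat N/N-1|$.
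\end{coro}

Hence, under Poisson sampling, every algorithm can be assessed unbiasedly and consistently exactly when the Horvitz-Thompson estimator of the population size is consistent. Under a fixed-size design, no assessor has a smaller worst-case MSE than the one which declares half of the out-of-sample units to be correctly classified.

Many designs have a random sample size for other reasons.

\begin{coro} \label{cor:complex}
(a) Select an SRS of $n_h\ge1$ out of $N_h$ units in each stratum $h$. Let $s$ be the respondents, where the selected units respond independently with probability $\lambda\in(0,1)$. Then
\[
\delta_0=\sum_h\frac{N_h-n_h}{N}\lambda^{n_h},\qquad
0\le\delta-\delta_0\le\frac54\Big\{\sum_h\frac{(N_h/N)^2}{n_h\lambda(1-\lambda)}\Big\}^{1/2}.
\]
(b) Select clusters $c$ by Poisson sampling with probabilities $\pi_c>0$, and an SRS of $m_c\ge1$ out of $N_c$ units in each selected cluster. Then
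\[
\delta_0=\sum_c\frac{N_c-m_c}{N}\pi_c,\qquad
0\le\delta-\delta_0\le\frac12\Big\{\sum_c\frac{N_c^2}{N^2}\,\frac{1-\pi_c}{\pi_c}\Big\}^{1/2}.
\]
\end{coro}

\begin{example} \label{ex:size}
In (a), fix $\lambda$ and compare an unstratified SRS of size $n$ with the selection of one unit from each of $n$ equal strata. Both have inclusion probabilities $\lambda n/N$ and the same binomial sample size. The first has $\delta=O(n^{-1/2})$, whereas the second has $\delta\ge\lambda(1-n/N)$.
\end{example}

\begin{example}
Any design $p_0$ can be repaired. Supplement its sample by a geometric number of uniform draws from $U$, equal to $k\ge0$ with probability $\gamma(1-\gamma)^k$, and use all the units for training. The new design satisfies $p=\gamma p_0+(1-\gamma)p^+$, where $p^+$ is the distribution of $s\cup J$. Hence $\delta\le\gamma$ and $p(U)>0$. The rule that leaves $s\cup J$ unchanged has weight at most $1/(1-\gamma)$, so $V(W)\le\gamma/(1-\gamma)$.
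\end{example}

\subsection{When only the labels are observed}

The classifier in Lemma \ref{lem:hard} reads many digits of the outcomes. If only the binary labels are collected, our upper bounds remain valid, but that lower bound does not apply. For the following designs the failure persists.

\begin{proposition} \label{prop:binary}
Suppose $z_i=y_i$ for all $i$. In each case below, there is a classifier for which every assessor has worst-case MSE at least the stated value.
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=0pt]
\item If $U$ is partitioned into groups and every possible sample meets exactly $m$ of them, the value is $\frac18E\{u(s)^2\}$, where $u(s)$ is the share of the population in the groups not met.
\item Under the design of Corollary \ref{cor:complex}(a), the value is $\big\{\sum_h\frac{N_h-n_h}{N}(\lambda/2)^{n_h}\big\}^2$.
\end{enumerate}
\end{proposition}

Part (a) covers fixed-size designs and multistage designs with a fixed number of primary units. It carries over to finite populations the parity example of Gastpar et al.\ (2024). By (b) and Corollary \ref{cor:complex}(a), stratified designs with fixed $\lambda$ and $n_h\le N_h/2$ permit vanishing MSE if and only if $\sum_hN_h/(Nn_h)\to0$, whether outcomes or only labels are observed. When $n_h=1$, the classifier in (b) is just nearest neighbour classification within strata.

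\section{Summary of findings and future research} \label{sec:final}

Whether the accuracy of every ML algorithm can be inferred from its own sample is decided by the sensitivity of the design. It equals the least worst-case bias of an assessor in range. With whole-sample training it determines the minimax MSE up to a power, and the canonical weight determines which moments of an unbiased assessor can be controlled. Neither stability of the algorithm nor a test set is needed when the sensitivity is small. When it is not small, no method of estimation can do without some restriction on the algorithm or the population.

Three matters are not settled here. First, the bounds of Theorem \ref{thm:mse} are sharp over all designs but not for each one. Under Bernoulli sampling with expected size $1\le n\le N/2$, they give $M(p)\le\sqrt2\,n^{-1/4}$. Lemma \ref{lem:hard}(b), applied to the sets larger than the modal sample size, gives a lower bound of order $n^{-1/2}$. The usual order $n^{-1}$ is thus unattainable, but we have not found the exact order. The worst-case guarantee is slow, which is the reason for Proposition \ref{prop:safe}.

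Second, if only binary labels are observed, we have proved $\delta\to0$ to be sufficient for all designs, but lower bounds only for those in Proposition \ref{prop:binary}.

Third, Theorem \ref{thm:bias} covers all $pq$-designs, whereas our criterion for consistency concerns $s_1=s$. Example \ref{ex:loo} shows that a different criterion is needed for general training subsamples.

\appendix
\section{Proofs} \label{app:proof}

Write $\nu(t,j)=f(t)/N$. Summing \eqref{balance} over $s$ gives
\begin{equation} \label{sub}
\nu_1(t,j):=\sum_sp(s)w(s)q^*(t,j\mid s)\le\sum_sp(s)W(s)q^*(t,j\mid s)\le\nu(t,j),
\end{equation}
where the last inequality is an equality if $\delta_0=0$. The total mass of $\nu_1$ is $E(w)$, which is $1-\delta$ by Lemma \ref{lem:dual}.

\bigskip\noindent
Lemma \ref{lem:dual}.
\begin{proof}
The non-coverable sets form an increasing family with no possible sample, so $\delta_0\le\delta$. An extension of a member of an increasing family $\A$ is in $\A$. Hence
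\[
\Pr(s_1\cup J\in\A)\le\delta_0+E\{W_K\,\I(s\in\A)\}.
\]
It follows that $\delta\le\delta_0+E(W_K-1)_+=E(1-W_K)_+$, since $E(W_K)=1-\delta_0$. Further, $E(W_K-1)_+\le E(W_K-EW_K)_+\le\frac12\sqrt{V(W_K)}$. This proves \eqref{sandwich}.

For any set $u$, let $\bar W(u)$ be the minimum of $W(s)$ over the possible $s\supseteq u$, with $\bar W(u)=\infty$ if there is none. Then $\bar W$ is increasing. Say that $u$ feeds $s$ if $\Pr(s_1\cup J=u)K^*(s\mid u)>0$. In that case $W(s)=\bar W(u)$. Otherwise there is a possible $s'\supseteq u$ with $W(s')<W(s)$, and moving a small mass $\epsilon$ from $s$ to $s'$ changes $E(W^2)$ by $2\epsilon\{W(s')-W(s)\}+O(\epsilon^2)<0$.

For a possible $s$, clearly $\bar W(s)\le W(s)$. If $W(s)>0$, some $u\subseteq s$ feeds $s$, so $W(s)=\bar W(u)\le\bar W(s)$. Thus $W=\bar W$ on the possible samples, and $W$ is increasing.

Let $\A_c=\{u:\bar W(u)>c\}$. It contains the non-coverable sets, and if $u$ feeds $s$ then $u\in\A_c$ exactly when $W(s)>c$. This gives \eqref{level}. Taking $c=1$ gives $\delta\ge\delta_0+E(W-1)_+=E(1-W)_+$.
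\end{proof}

\noindent
Lemma \ref{lem:hard}.
\begin{proof}
Let unit $j$ hold a sign $b_j^{t,i}\in\{-1,1\}$ for each set $t\ni j$ and each $i\in U$. Let $z_j$ be $y_j$ times a positive integer which encodes these signs by a fixed code. The classifier is
\[
a_i(t)=\prod_{j\in t}b_j^{t,i},
\]
with value 1 if $t$ is empty or some outcome in $t$ is not a valid code.

If $\emptyset\in\A$, the three lower bounds are zero. Suppose $\emptyset\notin\A$. For $\sigma=\pm1$, generate a population as follows. Put $y_i=\sigma$ if $\{i\}\in\A$, and let the other labels be independent uniform signs. Given the labels, generate $(b_j^{t,i})_{j\in t}$ independently for each non-empty $t$ and each $i$. If $t\cup i\in\A$, the vector is uniform subject to having product $\sigma y_i$; otherwise it is uniform without constraint. Let $E_\sigma$ include the average over these finitely many populations.

By construction $E_\sigma\{a_i(t)y_i\}=\sigma\,\I(t\cup i\in\A)$, also when $t$ is empty. Hence
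\begin{equation} \label{fact1}
E_\sigma\{\theta(t)\}=\sigma\rho(t)\qquad\text{for every fixed } t.
\end{equation}

Next, fix $s\notin\A$. We claim that the distribution of its outcomes does not depend on $\sigma$. The set $D=\{i:s\cup i\in\A\}$ is disjoint from $s$, and the labels in $s$ are independent uniform signs. If $t\not\subseteq s$, then $s$ holds only a proper part of the vector $(b_j^{t,i})_{j\in t}$, which is uniform whatever the constraint. If $t\subseteq s$, the vector is constrained only if $i\in D$. The distribution of the outcomes in $s$ is therefore determined by the joint distribution of $(y_i)_{i\in s}$ and $(\sigma y_i)_{i\in D}$. This does not depend on $\sigma$, which proves the claim.

Consequently, $\tau_\sigma=E_\sigma(T\mid s,s_1)$ satisfies $\tau_+=\tau_-$ whenever $s\notin\A$.

(a) By \eqref{fact1},
\[
\tfrac12\{E_-(T-\theta)-E_+(T-\theta)\}=E\{\rho(s_1)\}-\tfrac12E\{(\tau_+-\tau_-)\,\I(s\in\A)\}.
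\]
Under either assumption, this is at least $\Pr(s_1\cup J\in\A)-\Pr(s\in\A)$.

(b) Given $(s,s_1)$ with $s\notin\A$, Jensen's inequality bounds the average over $\sigma$ of the conditional MSE from below by $\frac12\{(\tau_+-\rho(s_1))^2+(\tau_++\rho(s_1))^2\}\ge\rho(s_1)^2$.

(c) Since $E_\sigma(T-\theta)=0$, the contribution of $s\in\A$ must cancel that of $s\notin\A$. Thus
\[
E_+\{(T-\theta)\,\I(s\in\A)\}-E_-\{(T-\theta)\,\I(s\in\A)\}=2E\{\rho(s_1)\,\I(s\notin\A)\}.
\]

In each case, the supremum over $z$ is at least the average over the generated populations.
\end{proof}

\noindent
Theorem \ref{thm:bias}.
\begin{proof}
We have $E(\theta)=\sum_{t,j}\nu(t,j)a_j(t)y_j$. Draw $(t,j)$ from $q^*(\cdot\mid s)$. If $\delta_0=0$, then $W(s)a_j(t)y_j$ is unbiased by \eqref{sub}. If $\delta_0>0$, Lemma \ref{lem:hard}(a) for the non-coverable sets shows that no assessor of that classifier is unbiased.

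The assessor $w(s)a_j(t)y_j$ is in range, and its absolute bias is at most $\sum_{t,j}\{\nu(t,j)-\nu_1(t,j)\}=\delta$. Lemma \ref{lem:hard}(a) gives the matching lower bound.
\end{proof}

In the remaining proofs $f=p$. The next lemma applies to any quantity that is updated along the walk. Start from a fixed state $\omega_0$, replace $\omega$ by $F(\omega,t_k,j_k)$ for $k=G,\dots,1$, and call the result $\omega(s)$.

\begin{lemma} \label{lem:drift}
We have $E(G)<\infty$. If $\Psi\ge0$ and $E\{\Psi(\omega(s))\}<\infty$, then, with $J$ independent of $s$ and the walk,
\[
E\big\{\Psi(\omega(s))-\Psi\big(F(\omega(s),s,J)\big)\big\}\le\delta\,\Psi(\omega_0).
\]
\end{lemma}

\begin{proof}
The walk is a decreasing Markov chain on the finitely many possible samples. So $E(G)<\infty$, unless there is a possible $s$ at which it can neither stop nor move to a smaller set. At such an $s$, we have $W(s)\ge1$, and \eqref{balance} gives $W(s)=K^*(s\mid s)|s|/N$. Then $s=U$ and $W(U)=1$. Since $W$ is increasing with mean 1, it follows that $W\equiv1$ and $\delta=0$, which is excluded.

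Condition on the first step. The walk stops at once with probability $\delta$. Otherwise it draws $(t,j)$ and continues as a walk started at $t$. Hence
\[
E\{\Psi(\omega(s))\}=\delta\,\Psi(\omega_0)+\sum_{t,j}\nu_1(t,j)\,E\big\{\Psi\big(F(\omega(t),t,j)\big)\big\}.
\]
As $\Psi\ge0$, the result follows on replacing $\nu_1(t,j)$ by its upper bound $p(t)/N$.
\end{proof}

\noindent
Theorem \ref{thm:mse}.
\begin{proof}
Write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$. Take the imputed vector as the state, and $\Psi(\hat y)=\|y-\hat y\|^2$, so that $\Psi(0)\le1$. With $\hat y=\hat y^{(0)}$ and $a=a(s)$, put
\[
e=\theta-\hat\theta=\langle a,y-\hat y\rangle,\qquad g=a_J(y_J-\hat y_J).
\]
Then $|g|\le2$ and $E(g\mid s,\hat y)=e$. Truncation does not increase the distance to $y$, and $\|a\|\le1$. So one more update gives
\[
\Psi\big(F(\hat y,s,J)\big)\le\|y-\hat y-\eta ga\|^2\le\Psi(\hat y)-2\eta ge+4\eta^2 .
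\]
By Lemma \ref{lem:drift}, $2\eta E(e^2)-4\eta^2\le\delta$. With $\eta=\sqrt\delta/2$, this is $E(e^2)\le2\sqrt\delta$.

For a maximising family in \eqref{delta}, $E\{\rho(s)\,\I(s\notin\A)\}=\delta$. Lemma \ref{lem:hard}(b) and Jensen's inequality give $M(p)\ge\delta^2$.

For fixed size $n$, we have $\delta\ge\delta_0=1-n/N$. The assessor $N^{-1}\sum_{i\in s}a_i(s)y_i$ has error at most $1-n/N$, so $M(p)\le\delta^2$. The designs that attain the order $\sqrt\delta$ are given in Appendix \ref{app:sharp}.
\end{proof}

\noindent
Theorem \ref{thm:unbiased}.
\begin{proof}
\emph{Reversing the walk.} Let $Q(s\mid t,j)=K^*(s\mid t\cup j)\min\{1,1/W(s)\}$ be the probability that the forward process moves to $s$ and accepts it. By \eqref{balance}, $p(s)w(s)q^*(t,j\mid s)=\nu(t,j)Q(s\mid t,j)$. Therefore
\begin{equation} \label{reverse}
p(t_0)\prod_{l=1}^kw(t_{l-1})\,q^*(t_l,j_l\mid t_{l-1})=p(t_k)\prod_{l=1}^k\frac1N\,Q(t_{l-1}\mid t_l,j_l).
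\end{equation}
Summing over all the variables except $(t_k,j_k)$, we obtain
\[
\nu_k(t,j):=\Pr(G\ge k,\,t_k=t,\,j_k=j)=\nu(t,j)\Pr(G'\ge k\mid t'=t,\,j'=j).
\]
In particular, $\Pr(G\ge k,\,t_k=t)\le p(t)$. So $\Pr(G=k)\le E(1-w)=\delta$ for each $k\ge0$, and $\Pr(G<k)\le k\delta$. Put $h=(1-G'/L)_+=1-L^{-1}\sum_{k=1}^L\I(G'\ge k)$. Then
\begin{equation} \label{deficit}
\nu(t,j)\,E(h\mid t'=t,\,j'=j)=\nu(t,j)-\frac1L\sum_{k=1}^L\nu_k(t,j).
\end{equation}

\emph{Unbiasedness.} Let $\bar g(t,j)$ be the mean of $a_j(t)(y_j-\hat y_j)$, where $\hat y$ is imputed from a walk started at $t$. Denote the second term of \eqref{debiased} by $S$. By the Markov property, $E(S)=L^{-1}\sum_{k\le L}\sum_{t,j}\nu_k(t,j)\bar g(t,j)$. Given $(t',j')$, the variables $h$ and $g'$ are independent of each other and of $s$. Since $\delta_0=0$, it follows from \eqref{sub} that the third term has mean $\sum_{t,j}\nu(t,j)E(h\mid t'=t,\,j'=j)\bar g(t,j)$. By \eqref{deficit}, the two means add up to
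\[
\sum_{t,j}\nu(t,j)\,\bar g(t,j)=E(\theta-\hat\theta).
\]

\emph{The upper bound.} Start the forward process from a sample drawn by $p$ and a uniform unit, with an imputed vector obtained from a walk started at that sample. At each step $m=0,\dots,L-1$, compute the residual $g^*_m$ and update the vector by \eqref{update}. Let $e^*_m$ be the conditional mean of $g^*_m$ just before the uniform unit is drawn. After a rejection, set $g^*_m=e^*_m=0$.

By \eqref{reverse}, this process on the event of $m$ acceptances has the same distribution as the reversed walk on the event $G\ge m$. Hence $E(e_m^{*2})\le E(\theta-\hat\theta)^2\le2\sqrt\delta$. The terms $g_m^*-e_m^*$ are martingale differences with variance at most 4. Thus
\[
E\{S^2\,\I(G\ge L)\}\le E\Big(\frac1L\sum_{m=0}^{L-1}g^*_m\Big)^2\le\frac8L+4\sqrt\delta .
\]
Also $|S|\le2$, so $E\{S^2\,\I(G<L)\}\le4L\delta$. As $\delta^{-1/2}\le L\le2\delta^{-1/2}$, we obtain $E(S^2)\le20\sqrt\delta$. Summing \eqref{deficit} over $(t,j)$ gives
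\[
E(whg')^2\le4E(Wh)=\frac4L\sum_{k=1}^L\Pr(G<k)\le4L\delta\le8\sqrt\delta .
\]
Now write $W=w+(W-1)_+$ and $\varepsilon=|\hat\theta-\theta|+|S|+|whg'|$. Each of these three terms is at most 2, and $\sqrt2+\sqrt{20}+\sqrt8<9$. This proves \eqref{upper}.

\emph{The lower bounds.} Lemma \ref{lem:hard}(c) for a maximising family gives $\sup_zE|T-\theta|\ge\delta$. For $\A=\A_{1+u}$, put $P=\Pr(s\in\A)=\Pr(W>1+u)$. By \eqref{level},
\[
E\{\rho(s)\,\I(s\notin\A)\}=\Pr(s\cup J\in\A)-P=E\{(W-1)\,\I(W>1+u)\}\ge uP .
\]
Lemma \ref{lem:hard}(c) and H\"older's inequality give $uP\le\sup_z(E|T-\theta|^r)^{1/r}P^{1-1/r}$, which implies \eqref{lower}.
\end{proof}

\noindent
Corollary \ref{cor:main}.
\begin{proof}
The three equivalences follow from Theorems \ref{thm:bias} and \ref{thm:mse}. Unbiasedness requires $p(U)>0$ by Theorem \ref{thm:bias}. In that case $E|W-1|=2\delta$, and Theorem \ref{thm:unbiased} gives the statement about mean absolute error.

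If $E|W-1|^r\to0$, then $\delta\to0$, and \eqref{upper} gives $E|\tilde\theta-\theta|^r\to0$ because $\varepsilon$ is bounded. Conversely, let $1\le r<r'<r_0$. By \eqref{lower}, $\Pr(W-1>u)\le\min\{1,cu^{-r'}\}$ for all $u>0$, where $c\to0$. Integrating against $ru^{r-1}\,du$ gives $E(W-1)_+^r\to0$. Finally, $E(1-W)_+^r\le\delta\to0$.
\end{proof}

\noindent
Proposition \ref{prop:safe}.
\begin{proof}
Let the state consist of the imputed vector and the weights $v_1,v_2$ of $T_1=T$ and $T_2=\hat\theta$. Take $\Psi_l=8\log(1/v_l)$ for $l=1,2$. An update changes $\Psi_l$ by at most 4, so its mean is finite. Put $o=a_J(s)y_J$. The function $b\mapsto\exp\{-(b-o)^2/8\}$ is concave for $|b-o|\le2$. Hence one more update reduces $\Psi_l$ by
\[
-8\log\sum_{k=1}^2v_ke^{-(T_k-o)^2/8}-(T_l-o)^2\ge(\check\theta-o)^2-(T_l-o)^2 .
\]
Since $o$ has conditional mean $\theta$, the right-hand side has mean $E(\check\theta-\theta)^2-E(T_l-\theta)^2$. By Lemma \ref{lem:drift}, this is at most $-8\delta\log(1-v_0)\le16\delta v_0$ for $l=1$, and at most $8\delta(\delta^{-1/2}+\log2)\le14\sqrt\delta$ for $l=2$. Now apply Theorem \ref{thm:mse}.
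\end{proof}

\noindent
Proposition \ref{prop:NLC} and Corollary \ref{cor:poisson}.
\begin{proof}
For $j\in u\subseteq s$, condition \eqref{NLC} gives
\begin{equation} \label{NLC2}
p(u)\,p(s\setminus j)\ge p(s)\,p(u\setminus j).
\end{equation}
So if $t$ is possible and $u=t\cup j$ is coverable, then $u$ is possible. There is thus an extension rule $K$ that leaves all such sets unchanged. By \eqref{balance},
\begin{equation} \label{identity}
W_K(s)=\frac1N\sum_{j\in s}\frac{p(s)+p(s\setminus j)}{p(s)},
\end{equation}
and $q_K$ is as stated. By \eqref{NLC2}, $W_K$ is increasing on the possible samples. Any other rule $K'$ only moves mass to larger sets, so $E(W_KW_{K'})\ge E(W_K^2)$. By the Cauchy-Schwarz inequality, $E(W_{K'}^2)\ge E(W_K^2)$, and $W_K$ is canonical.

For a fixed-size design $\pi_i(s)=1$, and for Poisson sampling $\pi_i(s)=\pi_i$. The corollary follows from $\delta=E(1-W)_+$.
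\end{proof}

\noindent
Corollary \ref{cor:complex}.
\begin{proof}
(a) The set $s\cup J$ is non-coverable exactly when $J$ is an unselected unit in a stratum with full response. This gives $\delta_0$. Every coverable set is possible, so the weight \eqref{identity} is available. It equals $\sum_h(N_h/N)X_h$, where the $X_h$ are independent. In a stratum with $r$ respondents, writing $n=n_h$ and $\gamma=1-\lambda$,
\[
X_h=\frac r{N_h}+\frac{N_h-r+1}{N_h}B,\qquad B=\frac{r\gamma}{(n-r+1)\lambda}.
\]
Here $B$ is the ratio of the binomial probabilities of $r-1$ and $r$. Thus $E(B)=1-\lambda^n$ and, for $m$ binomial with parameters $(n,\gamma)$,
\[
E(B^2)=\frac\gamma\lambda E\Big\{\Big(\frac{n+1}m-1\Big)\I(m\ge1)\Big\}
\le\frac\gamma\lambda E\Big\{\frac{n+1}{m+1}+\frac{3(n+1)}{(m+1)(m+2)}-1\Big\}\le1+\frac3{n\lambda\gamma}.
\]
The last step uses $E\frac1{m+1}\le\frac1{(n+1)\gamma}$ and $E\frac1{(m+1)(m+2)}\le\frac1{(n+1)(n+2)\gamma^2}$. As $2\lambda^n\le1/(n\gamma)$, we get $E(B-1)^2\le4/(n\lambda\gamma)$. Now $|X_h-1|\le|B-1|+1/N_h$ and $1/N_h\le\frac12(n\lambda\gamma)^{-1/2}$. So $V(X_h)\le25/(4n\lambda\gamma)$, and \eqref{sandwich} applies.

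(b) The set $s\cup J$ is non-coverable exactly when $J$ is an unselected unit in a selected cluster. If the cluster of $J$ is not selected, complete $J$ at random to a sample of size $m_c$ in it. This rule has
\[
W_K(s)=\frac1N\sum_{c\text{ selected}}\Big\{m_c+N_c\frac{1-\pi_c}{\pi_c}\Big\}.
\]
The expression in braces is at most $N_c/\pi_c$, and the clusters are selected independently. Apply \eqref{sandwich}.
\end{proof}

\noindent
Proposition \ref{prop:binary}.
\begin{proof}
(a) Attach to each group $c$ a known vector $v_c\in\mathbb F_2^{m+1}$. Let its units have label $(-1)^{\beta\cdot v_c}$, where $\beta$ is uniform on $\mathbb F_2^{m+1}$. The classifier uses the lexicographically first $\beta$ that fits the sample.

Suppose the $m$ sampled vectors are linearly independent. Then exactly two values of $\beta$ fit, differing by some $d\ne0$, and they are equally likely given the data. So $\theta$ equals 1 or $1-2u'$ with equal probability, where $u'$ is the population share of the groups with $d\cdot v_c=1$. Any assessor has conditional MSE at least $u'^2$.

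Now choose the $v_c$ independently and uniformly. For each $s$, the sampled vectors are linearly independent with probability at least $1-\sum_{k=0}^{m-1}2^{k-m-1}>\frac12$. Given such vectors, $u'$ has mean $u(s)/2$. By Jensen's inequality, the lower bound has average at least $\frac18E\{u(s)^2\}$, so some choice of the $v_c$ achieves this.

(b) In stratum $h$, put $d=n_h+1$. Let $\psi$ be uniform on $\{2k\pi/d:0\le k<d\}$ if $\sigma=1$, and on $\{(2k+1)\pi/d:0\le k<d\}$ if $\sigma=-1$. Given $\psi$, let the labels be independent with mean $\cos\psi$. Do this independently across the strata, with the same $\sigma$.

We have $E_\sigma(\cos l\psi)=0$ for $0<l<d$, and $E_\sigma(\cos d\psi)=\sigma$. So the moments of $\cos\psi$ up to order $n_h$ do not depend on $\sigma$, whereas the moment of order $n_h+1$ is a constant plus $\sigma2^{-n_h}$. The data therefore have the same distribution for both values of $\sigma$. Let $a_i(s)$ be the product of the respondents' labels in the stratum of $i$. Then
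\[
\tfrac12\{E_+(\theta)-E_-(\theta)\}=\sum_h\frac{N_h-n_h}N\lambda^{n_h}2^{-n_h}.
\]
Any assessor has at least this absolute bias in some population.
\end{proof}

\section{Details of the sharpness in Theorem \ref{thm:mse}} \label{app:sharp}

\paragraph{The design} Fix an integer $d\ge2$ and put $\ell=d^2$. Let $U$ consist of $H$ clusters of $\ell^2$ units each, and $\ell H$ further units called markers, indexed by $(r,c)$ with $r\le\ell$ and $c\le H$. Draw $\tau$ uniformly from $\{1,\dots,\ell\}$, and draw clusters $c_1,\dots,c_\tau$ independently and uniformly. The sample consists of these clusters and the markers $(r,c_r)$, $r\le\tau$.

The unit $J$ is a marker with probability at most $1/\ell$. If it is not, and $\tau<\ell$, then $s\cup J$ is contained in the sample obtained by taking the cluster of $J$ as $c_{\tau+1}$. Hence $\Pr(s\cup J\in\A)\le\Pr(s\in\A)+2/\ell$ for any increasing $\A$, and $\delta\le2/d^2$.

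\paragraph{The populations} Let $\sigma_k$ and $\xi_{ck}$, for $k\le d$ and $c\le H$, be independent uniform signs. Markers have label 1. The units of cluster $c$ share a label $y_c$. Given the signs, these labels are independent with means $\frac12\sin(d^{-1/2}\sum_k\xi_{ck})$. Then
\[
\beta:=E(y_c\xi_{ck})=\tfrac12\sin(d^{-1/2})\cos^{d-1}(d^{-1/2})\ge\tfrac15d^{-1/2}.
\]
For each $k$, each sequence $(c_1,\dots,c_m)$ of length $m=(k-1)d+1$, and each cluster $c$ outside it, give the $m$ markers $(r,c_r)$ signs that are uniform subject to having product $\sigma_k\xi_{ck}$. Do this independently in each case, and encode the signs in the outcomes as in Lemma \ref{lem:hard}.

If $(k-1)d<\tau\le kd$, the algorithm reads the first $m$ clusters from the markers. It returns $\sigma_k\xi_{ck}$ on each cluster $c$ outside this initial sequence, and 0 elsewhere.

\paragraph{The lower bound} Condition on $s$, which fixes $k$. Let $\beta'=\beta\ell/(\ell+1)\ge\frac45\beta$. By the law of large numbers, $E(\theta-\sigma_k\beta')^2\to0$ as $H\to\infty$, uniformly in $s$.

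Reveal to the assessor all $\sigma_l$ and $\xi_{cl}$ with $l\ne k$. Among the sequences of length $m$, the sample holds all the markers only for its own initial sequence. The two distributions of the data given $\sigma_k=\pm1$ therefore differ only through the labels of the at most $d-1$ sampled clusters outside that sequence. For each such label, the two success probabilities lie in $[\frac14,\frac34]$ and differ by at most $\frac12d^{-1/2}$. It contributes at most $4/(3d)$ to the Kullback-Leibler divergence.

By Pinsker's inequality, the total variation distance is at most $\sqrt{2/3}<\frac56$. Hence $E(T-\sigma_k\beta')^2\ge\beta'^2/6$ for every assessor $T$. For sufficiently large $H$, it follows that
\[
M(p)\ge\frac{\beta'^2}7\ge\frac{16}{4375\,d}\ge\frac{\sqrt\delta}{400}.
\]

\end{document}
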